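# Hawkes Processes with Unobserved Incubation Periods

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Hawkes process with delayed Granger causality, an event needs time to take effect. Often it also needs time to be *seen*: an infection is recorded only after its incubation period. We study the model in which every event has its own random recording lag and triggering lags. The kernels and all lag distributions are unknown, and *no true event time is observed*. For light-tailed lags and kernels, we prove that the law of the recorded events determines their joint law with the *who-triggered-whom forest*, and we characterize exactly which models are indistinguishable. The theorem holds for every causal graph and has no genericity condition. Incubation and latent periods may be arbitrarily dependent. When recording and triggering lags are independent, it gives nonparametric blind deconvolution of Hawkes processes. We also estimate the identified cumulants from one record of length $T$, at rate $T^{-1/2}$ up to logarithms outside an explicit exceptional set.

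## 1 Introduction

Multivariate Hawkes processes describe streams of events that trigger one another, and their nonzero kernels form the Granger causality graph (Eichler et al., 2017). Yang, Miao and Li (2023) attached a *time lag* to each edge of this graph. They showed that the lags can be read from the jumps of the conditional intensity, given the true event times.

Their leading example asks for more. A person is exposed to a virus, later becomes contagious, and at some point tests positive. They would like to learn the distribution of the incubation period and to trace events back to their root causes. In this example the lags vary between people, and the two lags of one person are dependent. Moreover, the data contain only the positive tests. A person may therefore be recorded *before* the one who infected them.

Epidemiologists usually handle this with additional data, such as exposure windows and traced transmission pairs. For Hawkes processes with noisy timestamps, the closest guarantee we know is that of Trouleau et al. (2021): integrated cumulants are unaffected by random translations and can be used to learn the integrated kernels. Those statistics contain no information about timing.

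In this paper we show that the timing can be recovered as well, up to ambiguities that we describe completely. Our contributions are as follows.

(*i*) We prove that two models give the same law of recorded events if and only if they give the same law of recorded events *with all triggering links revealed* (Theorem 3).

(*ii*) We deduce the identifiability of root-cause probabilities and generation times. Under independence, we also identify the incubation distributions, the kernels and the causal lag distributions separately (Corollary 4).

(*iii*) We give a moment estimator with a nearly parametric rate (Theorem 5).

Related work is discussed in Appendix A.

## 2 Preliminaries

**Hawkes Processes.** There are $U$ event types, with base rates $\mu_u>0$. The kernel $g_{uv}\ge0$ is the effect of type $v$ on type $u$, and it vanishes on $(-\infty,0)$. Put $a_{uv}=\int g_{uv}$. Throughout, $A=[a_{uv}]$ is *stable*, meaning that its spectral radius is less than one.

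The causal graph has an edge $v\to u$ when $a_{uv}>0$, and self-loops are allowed. Then $v$ is a *parent* of $u$, and $u$ belongs to the set $\mathrm{ch}(v)$ of *children* of $v$. For each edge, $S_{uv}$ denotes a random variable with density $g_{uv}/a_{uv}$.

**Clusters.** A stationary Hawkes process is a superposition of independent family trees whose roots arrive at rates $\mu_u$ (Hawkes and Oakes, 1974). We use the following case of the uniqueness of the Lévy measure of an infinitely divisible point process.

**Theorem 1** (Daley and Vere-Jones, 2008, §10.2). *Let a locally finite point process be the superposition of a Poisson process of nonempty finite configurations, with intensity measure $\nu$. Then its law determines $\nu$.*

## 3 Model: Hawkes Processes with Recording and Triggering Lags

Each event of type $u$ draws, independently of all other events, a copy of three quantities:

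- a *recording lag* $\xi_u\in\mathbb R$, such as an incubation period;
- a *latent period* $L_u\ge0$;
- a vector of *edge lags* $\delta_u=(\delta_{wu})_{w\in\mathrm{ch}(u)}\ge0$.

The joint law of $(\xi_u,L_u)$ is arbitrary. The vector $\delta_u$ also has an arbitrary joint law, and is independent of $(\xi_u,L_u)$. The total triggering lags are $D_{wu}=L_u+\delta_{wu}$, and $D_u=(D_{wu})_w$. Given the past events $(t_i,u_i)$ and their lags, the intensity is

$$\lambda_w(t)=\mu_w+\sum_{t_i<t}g_{wu_i}(t-t_i-D_{w,i}).\tag{1}$$

We define the stationary process by its clusters. Event $i$ has a Poisson$(a_{wu_i})$ number of offspring of type $w$. They occur at $t_i+D_{w,i}$ plus independent copies of $S_{wu_i}$. We observe only the *recorded process*

$$Y=\{(r_i,u_i)\},\qquad r_i=t_i+\xi_i .$$

The *traced process* is $Y$ together with a pointer from each triggered event to the event that triggered it. The delayed Hawkes process of Yang et al. (2023) is the case $\xi=L=0$ with constant $\delta$.

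A model is *light-tailed* if each of the variables $S,\xi,L,\delta$ satisfies $\mathbb Ee^{c|X|}<\infty$ for some $c>0$.

## 4 Identifiability

**Proposition 2 (Stationarity).** *$Y$ is a stationary Poisson cluster process with intensity $(I-A)^{-1}\mu$. The cluster size has an exponential moment. In a light-tailed model, so does the diameter of the recorded cluster.*

*Proof.* Whatever the lags, the family trees are Galton–Watson trees with Poisson offspring and mean matrix $A$. This gives the intensity. Choose a positive vector $\rho$ with $A^\top\rho<\rho$. For suitable small $\epsilon,\eta>0$, the vector $z=\mathbf 1+\epsilon\rho$ satisfies $z_u\ge(1+\eta)\exp\sum_wa_{wu}(z_w-1)$. Induction over generations gives $\mathbb E(1+\eta)^{\rm size}\le\max_u z_u$. The diameter is at most the sum of all variables $|\xi|,D,S$ in the cluster. Conditioning on the tree proves the last claim. ∎

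The identified quantities are as follows. For an edge $v\to u$, the *mean serial interval* is

$$s_{uv}=\mathbb ED_{uv}+\mathbb ES_{uv}+\mathbb E\xi_u-\mathbb E\xi_v .$$

With $S_{uv}$ independent of $(\xi_u,D_u)$, define for each edge and each type

$$Z_{uv}=\big(S_{uv}+\xi_u,\ (S_{uv}+D_{wu})_{w\in\mathrm{ch}(u)}\big),\qquad Z_{u0}=(D_{wu}-\xi_u)_{w\in\mathrm{ch}(u)} .$$

Thus $Z_{uv}$ says when an event is recorded and when it becomes active, measured from the moment its trigger became active. Put $\theta_0=(\mu,A)$ and $\theta_1=(\mu,A,s)$. For $d\ge2$, let $\theta_d$ consist of $\theta_1$ and the joint cumulants of orders $2,\dots,d$ of each vector $Z_{uv}$ and $Z_{u0}$.

**Theorem 3 (Identifiability).** *Consider two models on the same types, with arbitrary causal graphs.*

*(a) Suppose that $S,\xi,L,\delta$ have finite moments of order $d\ge2$ in both models. If the recorded processes have the same law, the models have the same $\theta_d$.*

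*(b) If both models are light-tailed, the following are equivalent:*

1. *The recorded processes have the same law.*
2. *The models have the same $\mu,A,s$, and each $Z_{uv}$ and $Z_{u0}$ has the same law in both, up to a deterministic shift.*
3. *The traced processes have the same law.*

**Proof Sketch.** We identify $(\mu,A)$, then $s$, then the cumulants one order at a time. Theorem 1 gives the law of a recorded cluster, summed over all family trees that could have produced it. Cluster sizes give $(\mu,A)$.

The main mechanism is already visible with one type. Sum the squared gaps within a cluster, and reweight clusters geometrically by size. In a suitable parametrization $p$ of the weight, the result is a known multiple of

$$\frac{\mathrm{Var}(D-\xi)}{1-p}+\frac{\mathrm{Var}(S+\xi)}{(1-p)^2}+\frac{p\,\mathrm{Var}(S+D)}{(1-p)^3}+\frac{s^2}{(1-p)^4}.\tag{2}$$

The four unknowns are separated by the orders of their poles.

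In general, consider the first order at which two models differ. The differences of cumulants define a differential expression in a test function, and this expression must be a total derivative. Its coefficients are rational with only simple poles. The derivative of a rational expression cannot have a simple pole, so the poles cancel. The resulting identities force the differences to vanish on all types fed by a cycle. The remaining types follow by induction along the graph. Appendix B has the details. ∎

**Corollary 4.** *Among light-tailed models, the law of $Y$ determines the following.*

*(a) The conditional law of the triggering forest given $Y$, and hence all root-cause probabilities.*

*(b) The law of the generation time $D_{uu}+S_{uu}$, whenever $a_{uu}>0$.*

*(c) The joint law of $(\xi_u,D_u)$ up to a shift, if the shape of one kernel entering $u$ is known.*

*Now restrict to models in which each $\xi_u$ is independent of $D_u$, with all kernels unknown. Then it also determines:*

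*(d) The laws of $\xi_u$, $D_u$ and $S_{uv}$, each up to a shift, for every edge $v\to u$ such that $u$ has a child.*

*(e) All base rates, all kernels and the laws of all $\xi_u$ and $D_u$, exactly, if every type has a parent and a child and the supports of all $\xi_u$ and $S_{uv}$ are required to start at $0$.*

The ambiguities that remain are real, by Theorem 3(b). For a type without children, only $S_{uv}+\xi_u$ matters. Adding constants $c_u$ to $\xi_u$ and $c_v-c_u$ to $D_{uv}$ changes nothing. Revealing every triggering link would remove neither ambiguity.

## 5 Learning and Inference: Matching Cluster Moments

Fix $d\ge2$. For a graph $G$, let $\Theta_G$ be the set of values of $\theta_d$ obtained under these conditions:

- $\mu>0$, and $A$ is stable with graph $G$;
- $s$ is real, with $s_{uu}>0$ on self-loops;
- the cumulants of orders $2,\dots,d$ of $S_{uv}$, $(\xi_u,L_u)$ and $\delta_u$ are arbitrary real numbers.

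This is an open subset of a linear space. Let $\mathcal K$ be a compact subset of the disjoint union of the $\Theta_G$.

Let $\Gamma_u$ be the recorded cluster of a type-$u$ root. For a list of types $\mathbf u=(u_1,\dots,u_m)$ and a monomial $f$ of degree at most $d$ in the differences $r_j-r_1$, put

$$M_{\mathbf u,f}=\sum_u\mu_u\,\mathbb E\sum f(r_1,\dots,r_m).$$

The inner sum runs over distinct points of $\Gamma_u$ with types $u_1,\dots,u_m$. This number is a function of $\theta_d$. Although clusters are not observed, Appendix C constructs an estimate $\hat M_{\mathbf u,f}$ from $Y$ on $[0,T]$. Let $M$ and $\hat M$ collect these numbers for $m\le m_0$, and set

$$\hat\theta\in\arg\min_{\theta\in\mathcal K}|M(\theta)-\hat M| .$$

Call $u\ne v$ a *proportional pair* if they excite each other and $(\mu_u,a_{uu},a_{uv})$ is proportional to $(\mu_v,a_{vu},a_{vv})$.

**Theorem 5 (Estimation).** *There is an $m_0$, depending only on $\mathcal K$, with the following property. For every light-tailed model with $\theta_d\in\mathcal K$, the estimator $\hat\theta$ is consistent and selects the true graph with probability tending to one. If the model has no proportional pair, then for some $C$,*

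$$|\hat\theta-\theta_d|=O_P\big(T^{-1/2}(\log T)^C\big).$$

In the setting of Corollary 4(d), this rate applies to every fixed central moment of the incubation period. It holds even for Gaussian recording lags.

## 6 Limitation

We assume stationarity, positive base rates, Poisson offspring, and that every event is eventually recorded. Dependence between recording and triggering lags must pass through $L_u$. For laws not determined by their moments, such as the log-normal, we identify only the moments. We give no explicit bound on $m_0$ and report no experiments. The constants in Theorem 5 may be large.

## 7 Conclusion

Unknown incubation periods scramble the times and the order of the events in a Hawkes process. We proved that the recorded law nevertheless identifies everything that it would identify if all triggering links were revealed. Within this model, learning incubation distributions and root-cause probabilities from recorded times alone is therefore possible, subject exactly to the ambiguities in Theorem 3.

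## Appendix Overview

- Appendix A discusses earlier work.
- Appendix B proves Theorem 3 and Corollary 4.
- Appendix C proves Theorem 5.

## A Related Work

**Time Lags in Hawkes Processes.** Yang et al. (2023) identify constant edge lags. Baars et al. (2023) let each event excite after its own random lifetime and develop the probability theory of that model. Deschatre et al. (2026) study randomly delayed common shocks. With exact timestamps, the mean and second-order statistics determine the kernels (Bacry and Muzy, 2014). *Here the times of the triggering events are themselves unobserved.*

**Noisy Observations.** Trouleau et al. (2019) learn one clock offset per type. Trouleau et al. (2021) allow a separate random shift for every event, and use the integrated cumulants of Achab et al. (2017) to learn $A$. Deutsch and Ross (2020) give a simulation-based method for distorted data. Cheng et al. (2024) treat known uncertainty windows, and Bonnet et al. (2024) treat added Poisson points. Kresin et al. (2026) show that the temporal orientation of clusters can be invisible at second order and visible at third. *We know of no earlier nonparametric identification of both the kernels and the timestamp noise.*

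**Incubation and Deconvolution.** Hart et al. (2021) and Linton et al. (2022) study the dependence between symptom onset and transmission using transmission pairs. Wallinga and Teunis (2004) compute who-infected-whom probabilities from a given interval distribution. White and Pagano (2008) estimate the serial interval by treating the observed cases as the branching process. Deconvolution with unknown noise is possible for vectors whose coordinates are labelled and have independent errors (Kotlarski, 1967; Gassiat et al., 2020). Our passage from $Z_{uv}$ to Corollary 4(d) is Kotlarski's argument. *The new step is to obtain $Z_{uv}$ without knowing how any two recorded events are related.*

**Tools.** Tree expansions of Hawkes cumulants appear in Jovanović et al. (2015). Generating functions of labelled trees are classical, as is the fact that a null Lagrangian is a total derivative (Olver, 1993, Chapter 4).

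## B Detailed Proof of Identifiability (Theorem 3)

**Tree sums.** Fix types $\mathbf u=(u_1,\dots,u_m)$. For a rooted tree $\tau$ on $\{1,\dots,m\}$, put

$$W(\tau)=\mu_{u_{\rm root}}\prod_{j\to i}a_{u_iu_j}.$$

When $W(\tau)>0$, let $\mathbb E_\tau$ average over the recorded times of a cluster with family tree $\tau$. For a polynomial $f$ of degree at most $d$ that is invariant under common translations, define

$$I(\mathbf u,f)=\sum_\tau W(\tau)\,\mathbb E_\tau f(r_1,\dots,r_m),\qquad q_u=\exp\Big(-\sum_wa_{wu}\Big).$$

**Lemma 6.** *The law of $Y$ determines $q_{u_1}\cdots q_{u_m}I(\mathbf u,f)$.*

*Proof.* By Theorem 1 it determines $\nu=\sum_u\mu_u\int\mathbb P(\Gamma_u+t\in\cdot)\,dt$. For a configuration of exactly $m$ points, sum $f(r)\mathbf 1\{r_1\in[0,1]\}$ over its enumerations with types $\mathbf u$, and integrate against $\nu$. The $t$-integral removes the indicator. A Poisson$(a)$ number of offspring equals $h$ with probability $e^{-a}a^h/h!$, and $h$ given labels can be assigned to them in $h!$ ways. So each tree $\tau$ receives weight $W(\tau)\prod_iq_{u_i}$. ∎

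**Generating functions.** To form a generating function, multiply by $x_{u_1}\cdots x_{u_m}/m!$ and sum over $m$ and $\mathbf u$. These series converge for small $x\in\mathbb R^U$. Let $z_u(x)$ count trees with root type $u$, weighted by $\prod a$. Then $F=\sum_u\mu_uz_u$ counts all trees with weight $W$. Decomposing at the root gives

$$z_u=x_u\exp\Big(\sum_wa_{wu}z_w\Big).\tag{3}$$

So $x\mapsto z$ is an analytic change of coordinates near $0$.

Let $n_u=x_u\,\partial F/\partial x_u$, which counts trees with a marked vertex of type $u$. That vertex is either the root or is attached to a vertex of some type $v$. Hence the part outside its subtree is counted by $\ell_u$, where

$$\ell_u=\mu_u+\sum_va_{uv}n_v,\qquad n_u=z_u\ell_u,\qquad n=(I-\mathrm{diag}(z)A)^{-1}\mathrm{diag}(z)\mu .\tag{4}$$

To *restrict to a set of types* means to put $z_w=0$, equivalently $x_w=0$, for all other types $w$.

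### (i) Identifiability of $\mu$ and $A$

We first show that $F$ determines the weights from which it is built. The coefficients of $x_u$ and $x_u^2$ are $\mu_u$ and $\mu_ua_{uu}$. Restrict to $\{u\}$, so that $z_u$ is a known function of $x_u$. For $v\ne u$, equations (3) and (4) give

$$\frac{\partial F}{\partial x_v}=(\mu_v+a_{vu}n_u)\,e^{a_{uv}z_u},\qquad n_u=\frac{\mu_uz_u}{1-a_{uu}z_u}.\tag{5}$$

Since $e^{cz}$ is rational only for $c=0$, this determines $a_{uv}$.

Lemma 6 with $f=1$ gives the function $F$ built from $\mu^*_u=q_u\mu_u$ and $a^*_{uv}=q_ua_{uv}$. So $\mu^*$ and $A^*$ are determined. Clusters are finite, which means $z_u(q)=1$. The series $z^*_u$ built from $A^*$ therefore satisfies $z_u^*(\mathbf 1)=1/q_u$. This determines $q$, and hence $\mu$ and $A$.

### (ii) A linear equation at each order

We now argue by induction on the order. Suppose that the two models have the same recorded law and the same $\theta_{d-1}$, where $d\ge1$.

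Write $X^\circ=X-\mathbb EX$. Fix a tree and a vector $\omega\in\mathbb R^m$ with $\sum_i\omega_i=0$. Let $\omega_{iw}$ be the sum of $\omega$ over the subtrees rooted at the type-$w$ offspring of $i$, and put $\Omega_i=\omega_i+\sum_w\omega_{iw}$. Adding lags along paths from the root gives

$$\omega\cdot r=\sum_i\Big(\omega_i\xi_i^\circ+\sum_w\omega_{iw}D^\circ_{w,i}\Big)+\sum_{j\to i}\Omega_i\,(S_i^\circ+s_{u_iu_j}).\tag{6}$$

All summands are independent. The random part belonging to a non-root vertex is a linear form in $Z^\circ_{uv}$. At the root $\Omega_i=0$, so the random part is a linear form in $Z^\circ_{u0}$. Thus the cumulants of $\omega\cdot r$ of order less than $d$ agree in the two models, tree by tree. The difference of the $d$-th moments is then the difference of the $d$-th cumulants.

Let $K_u(\alpha,\beta)$ be the difference between the models of the $d$-th cumulant of $\alpha\xi_u^\circ+\beta\cdot D_u^\circ$. It is a homogeneous polynomial of degree $d$. Let $\kappa_{uv}$ be the corresponding difference for $S^\circ_{uv}+s_{uv}$, with $\kappa_{uv}=0$ on non-edges. Lemma 6 with $f=(\omega\cdot r)^d$ gives

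$$\sum_\tau W(\tau)\Big[\sum_iK_{u_i}\big(\omega_i,(\omega_{iw})_w\big)+\sum_{j\to i}\kappa_{u_iu_j}\Omega_i^d\Big]=0\quad\text{whenever }\sum_i\omega_i=0.\tag{7}$$

The polynomial on the left is therefore divisible by $\sum_i\omega_i$.

Let $x(t)$ be smooth, compactly supported and uniformly small, and put $z(t)=z(x(t))$. In the polynomial, replace $\omega_i$ by $\partial/\partial t_i$. Apply the result to $\prod_ix_{u_i}(t_i)$ and set all $t_i=t$. By divisibility we obtain a total derivative in $t$, whose integral is zero. Now divide by $m!$ and sum over $\mathbf u$ and $m$. Termwise operations are allowed, because the power series and their derivatives converge uniformly for small $x$.

To express the sum, introduce variables $t_0$ and $(t_w)_{w\in\mathrm{ch}(u)}$. Write $K[h](t)$ for $K(\partial_{t_0},(\partial_{t_w})_w)h$, evaluated with all these variables equal to $t$. Put

$$\Psi_u=\exp\sum_wa_{wu}\big(z_w(t_w)-z_w(t_0)\big).$$

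Cut each tree at the vertex $i$ appearing in (7), of type $u$. In the $K$ term, the outside contributes $\ell_u$. The vertex and its subtrees contribute $x_u(t_0)\prod_we^{a_{wu}z_w(t_w)}=z_u(t_0)\Psi_u$. In the $\kappa$ term, the outside contributes $a_{uv}n_v$ and the subtree contributes $z_u^{(d)}$. Hence, for all smooth, compactly supported and uniformly small $z$,

$$\int\mathcal L\,dt=0,\qquad\mathcal L=\sum_u\ell_uK_u[z_u(t_0)\Psi_u]+\sum_{u,v}a_{uv}\kappa_{uv}\,n_v\,z_u^{(d)} .\tag{8}$$

### (iii) Identifiability of $s$

Suppose $a_{uu}>0$. Restrict to $\{u\}$, drop the subscripts on the lags, and put $p=a_{uu}z_u$. Consider trees with two distinct marked vertices $i,j$, at distances $h,l$ from their last common ancestor. They are counted by $n_up^{h+l}$. The mean of $r_j-r_i$ is $(l-h)s_{uu}$. Its variance is

- $\mathrm{Var}(D-\xi)+\mathrm{Var}(S+\xi)+(h+l-1)\mathrm{Var}(S+D)$ if $h=0$ or $l=0$;
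- $2\mathrm{Var}(S+\xi)+(h+l-2)\mathrm{Var}(S+D)$ otherwise.

Summing over $(h,l)\ne(0,0)$ shows that the generating function of $I(\mathbf u,\sum_{i\ne j}(r_i-r_j)^2)$ is $2pn_u$ times (2). The pole of order four in (2) determines $s_{uu}^2$. Since $s_{uu}=\mathbb E(D+S)>0$, it determines $s_{uu}$.

Now use (8) with $d=1$. Here $K_u=0$, $\kappa_{uv}$ is the difference of the two values of $s_{uv}$, and $\kappa_{uu}=0$. The form $\sum a_{uv}\kappa_{uv}n_v\,dz_u$ integrates to zero around small loops, so it is closed. Restrict to $\{u,v\}$ and use the coordinates $(n_u,n_v)$, with $z=n/\ell$. Closedness says that $a_{uv}\kappa_{uv}\,\partial z_u/\partial n_u=a_{vu}\kappa_{vu}\,\partial z_v/\partial n_v$, that is,

$$a_{uv}\kappa_{uv}(\mu_u+a_{uv}n_v)\,\ell_v^2=a_{vu}\kappa_{vu}(\mu_v+a_{vu}n_u)\,\ell_u^2 .$$

If $a_{uv}\kappa_{uv}\neq0$, the irreducible polynomial $\mu_u+a_{uv}n_v$ divides the left side to an odd power and the right side to an even power. This is impossible, so $s$ is determined.

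### (iv) Identifiability of the cumulants of order $d\ge2$

Write $\bar\beta=\sum_w\beta_w$, and let $e_w$ be a coordinate vector. Subtract $K_u(1,0)(\alpha+\bar\beta)^d$ from $K_u$, and add $K_u(1,0)$ to $\kappa_{uv}$ on every edge entering $u$. This preserves (7), hence (8). It also preserves the cumulant differences of $Z_{uv}$ and $Z_{u0}$, which are

$$K_u(\alpha,\beta)+\kappa_{uv}(\alpha+\bar\beta)^d\qquad\text{and}\qquad K_u^0(\beta):=K_u(-\bar\beta,\beta).$$

Using also the independence of $\delta_u$ and $(\xi_u,L_u)$, we now have

$$K_u(1,0)=0,\qquad K_u(\alpha,\beta)-K_u(0,\beta)\ \text{ depends only on }(\alpha,\bar\beta).\tag{9}$$

It suffices to prove that all $\kappa_{uv}$ and all $K^0_u$ vanish, and that $K_u=0$ whenever $u$ has a parent. For a type without children, $K_u=0$ already follows from (9).

Define

$$B_u=K_u[\Psi_u],\qquad V_u=K_u[z_u(t_0)\Psi_u]-z_uB_u .$$

These are polynomials in $z',z'',\dots$ that *do not involve the undifferentiated $z$*. They have weight $d$, where $z^{(j)}$ has weight $j$. Also, $V_u=0$ when $z_u\equiv0$. By (4),

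$$\mathcal L=\sum_u\mu_uV_u+\sum_vn_v(z)\,Q_v,\qquad Q_v=B_v+\sum_ua_{uv}\big(\kappa_{uv}z_u^{(d)}+V_u\big).\tag{10}$$

Let $\mathcal C$ be the set of types that lie on a directed cycle or can be reached from one. Self-loops count as cycles. Every type in $\mathcal C$ has a parent in $\mathcal C$, and all its children are in $\mathcal C$.

**Lemma 7.** *$Q_v=0$ for every $v\in\mathcal C$.*

*Proof.* By (8), the Euler–Lagrange expressions of $\mathcal L$ vanish. Integrate by parts in $t$ in the identity $\mathcal L[z]=\int_0^1\frac{d}{d\sigma}\mathcal L[\sigma z]\,d\sigma$. This gives $\mathcal L=H'$, where $H$ is a polynomial of weight $d-1$ in $z',z'',\dots$, with coefficients analytic in $z$ near $0$.

These coefficients are rational. To see this, let $H_j$ and $\mathcal L_j$ collect the terms with exactly $j$ derivative factors. Since $d\ge2$, we have $H_0=0$. Also

$$\mathcal L_j=\partial_0H_j+\partial_1H_{j-1},$$

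where $\partial_0$ differentiates the derivative factors and $\partial_1$ differentiates the coefficients. The map $\partial_0$ acts on the vector of coefficients by a constant matrix. It is injective, because a polynomial in $z',z'',\dots$ with zero total derivative is constant. Rationality follows by induction on $j$.

Suppose that an irreducible polynomial $\pi(z)$ occurs in a denominator of $H$. Write $H=N/(\pi^e\chi)$, with $e\ge1$ and polynomials $N,\chi$ not divisible by $\pi$. Then

$$H'=\frac{\pi(\chi N'-N\chi')-eN\chi\pi'}{\pi^{e+1}\chi^2}.$$

The prime $\pi$ does not divide $\pi'=\sum_u(\partial\pi/\partial z_u)z'_u$. So $\mathcal L$ has a pole of order $e+1\ge2$ along $\pi$.

However, $\det(I-\mathrm{diag}(z)A)\,\mathcal L$ is a polynomial, by (4) and (10). This determinant has degree at most one in each variable, so it has no repeated factor. The contradiction shows that $H$, and hence $\mathcal L$, is polynomial in $z$.

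Fix arbitrary values of $z',z'',\dots$, so that the $Q_v$ are numbers. We have shown that $\sum_vQ_vn_v=P(z)$ for a polynomial $P$. With $z_u=n_u/(\mu+An)_u$, this is an identity of rational functions of $n$, valid for all $n\ge0$.

Take $n=\sigma\rho$, where $\rho$ is positive on $\mathcal C$ and zero elsewhere, and let $\sigma\to\infty$. Each type in $\mathcal C$ has a parent in $\mathcal C$, so $z$ stays bounded. Hence $\sum_vQ_v\rho_v=0$ for all such $\rho$, which proves the lemma. ∎

**Lemma 8.** *Let $K$ be homogeneous of degree $d\ge2$ in two scalar variables. For a scalar function $\zeta$, put $\Psi=e^{\zeta(t_1)-\zeta(t_0)}$.*

*(a) If $K(1,0)=0$ and $K[\Psi]+\kappa\zeta^{(d)}=0$ for all $\zeta$, then $K=-\kappa\beta(\alpha+\beta)^{d-1}$.*

*(b) If $K[(1+\zeta(t_0))\Psi](0)=0$ whenever $\zeta(0)=0$, then $K=c\,\alpha\beta^{d-1}$ for some $c$.*

*(c) Let $R$ be homogeneous of degree $d$ in $(\beta_w)_{w\in\mathrm{ch}(v)}$. If $R[\Psi_v]+\sum_{w\in\mathrm{ch}(v)}a_{wv}\kappa_wz_w^{(d)}=0$ for all $z$, then $R=0$ and all $\kappa_w=0$.*

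*Proof.* Work at $t=0$ with $\zeta(0)=0$. The Taylor coefficients $\varphi_1,\varphi_2,\dots$ of $\varphi=e^\zeta$ are free variables, and $\varphi_0=1$. Write $K=\sum_jk_j\alpha^j\beta^{d-j}/(j!(d-j)!)$. If $X$ has Taylor coefficients $X_j$, then

$$K[X(t_0)\varphi(t_1)](0)=\sum_{j=0}^dk_jX_j\varphi_{d-j}.$$

(a) The operator $\alpha+\beta$ differentiates along the diagonal. So $\beta(\alpha+\beta)^{d-1}$ sends $\Psi$ to $\zeta^{(d)}$, and we may assume $\kappa=0$. Take $X=1/\varphi$, for which $X_j$ has degree exactly $j$ in the $\varphi_i$. We have $k_d=0$, and the other products $X_j\varphi_{d-j}$ have distinct degrees $j+1$. Hence $K=0$.

(b) Take

$$X=\frac{1+\log\varphi}{\varphi}=1+\sum_{j\ge2}(-1)^{j-1}\Big(\frac12+\dots+\frac1j\Big)(\varphi-1)^j .$$

Then $X_0=1$ and $X_1=0$. For $j\ge2$, the polynomial $X_j$ has lowest degree $2$ and highest degree $j$. In the identity, the terms of degree one give $k_0=0$, and those of degree two give $k_d=0$. The products with $2\le j<d$ have distinct degrees. So only $k_1$ can be nonzero.

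(c) Put $\varphi_w=e^{a_{wv}z_w}$ with $z(0)=0$. The monomial $\prod_w\beta_w^{j_w}$ contributes $\prod_w\varphi_w^{(j_w)}(0)$. These are distinct monomials, each of degree at most one in the derivatives of any single $\varphi_w$. In contrast, $(\log\varphi_w)^{(d)}$ contains $(\varphi_w')^d$. So $\kappa_w=0$, and then $R=0$. ∎

**Lemma 9.** *Suppose that for each child $w$ of $v$, the restriction of $B_v+a_{wv}\kappa_{wv}z_w^{(d)}$ to $\{w\}$ vanishes. Then there are a constant $c_v$ and a polynomial $R_v$ such that, for all children $w$,*

$$\kappa_{wv}=-c_v,\qquad K_v=c_v\bar\beta(\alpha+\bar\beta)^{d-1}+R_v(\beta),\qquad R_v(e_w)=0 .$$

*Consequently, with $y_v=\sum_wa_{wv}z_w$,*

$$B_v=c_vy_v^{(d)}+R_v[\Psi_v],\qquad V_v=c_v\big((z_vy_v')^{(d-1)}-z_vy_v^{(d)}\big).\tag{11}$$

*Proof.* If $v$ has no children, take $c_v=0$ and $R_v=0$. Otherwise Lemma 8(a) gives $K_v(\alpha,be_w)=-\kappa_{wv}b(\alpha+b)^{d-1}$. By (9), the coefficient of $\alpha^{d-1}b$ does not depend on $w$. Call it $c_v$. The remainder $R_v$ vanishes at all points $(\alpha,be_w)$, so by (9) it does not depend on $\alpha$. On the diagonal, the operator $\bar\beta$ sends $\Psi_v$ to $y_v'$ and $z_v(t_0)\Psi_v$ to $z_vy_v'$. This gives (11). ∎

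We now treat three classes of types in turn.

**Self-exciting types.** Let $a_{uu}>0$, so that $u\in\mathcal C$. Restrict to $\{u\}$ and put $\zeta=a_{uu}z_u$. The identity $Q_u=0$ is the hypothesis of Lemma 8(b) for $K_u(\alpha,be_u)+\kappa_{uu}(\alpha+b)^d$. So this polynomial equals $c\,\alpha b^{d-1}$. Its coefficient of $\alpha^d$ gives $\kappa_{uu}=0$.

Under the restriction, $\ell_u=\mu_u/(1-\zeta)$ and $x_u=\zeta e^{-\zeta}/a_{uu}$. Therefore

$$\mathcal L=c\,\ell_u\,x_u'\,(e^\zeta)^{(d-1)}=\frac{c\mu_u}{a_{uu}}\,\zeta'e^{-\zeta}(e^\zeta)^{(d-1)} .$$

Replace $\zeta$ by $\epsilon\zeta$ in (8). The coefficient of $\epsilon^d$ gives $c\int(\zeta')^d\,dt=0$. The integral is positive for a bump that rises steeply and falls slowly, so $c=0$. By (9), $K_u$ does not depend on $\alpha$. We have shown, without any restriction of types, that

$$a_{uu}>0\quad\Longrightarrow\quad\kappa_{uu}=0\ \text{ and }\ V_u=0.\tag{12}$$

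**All types in $\mathcal C$.** For any $w$, the restriction of $V_w$ to $\{w\}$ vanishes. If $a_{ww}>0$, this follows from (12). Otherwise $\Psi_w=1$ under the restriction, and $V_w=K_w(1,0)z_w^{(d)}=0$.

Restricting $Q_v=0$ to each child of $v$ now shows that Lemma 9 applies to every $v\in\mathcal C$. The identity $Q_v=0$ becomes

$$R_v[\Psi_v]+\sum_ua_{uv}V_u=0\qquad(v\in\mathcal C).\tag{13}$$

Next restrict (8) to $\mathcal C$. By (10), (11) and Lemma 7,

$$\sum_{u,w\in\mathcal C}\mu_uc_ua_{wu}\int z_uz_w^{(d)}\,dt=0 .$$

Suppose that some $c_u\ne0$, and choose a child $w$ of $u$. By (12), $a_{uu}=0$, so $w\ne u$. The terms bilinear in $z_u$ and $z_w$ give

$$\mu_uc_ua_{wu}+(-1)^d\mu_wc_wa_{uw}=0 .$$

Hence $c_w\ne0$ and $a_{uw}>0$. By (12) again, $a_{ww}=0$.

Take $v=w$ in (13) and restrict to $\{u,w\}$. The first term vanishes, because $\Psi_w$ then involves only $z_u$ and $R_w(e_u)=0$. What remains is

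$$a_{uw}a_{wu}c_u\big((z_uz_w')^{(d-1)}-z_uz_w^{(d)}\big)=0,$$

which is false for $d\ge2$. So $c_u=0$ throughout $\mathcal C$. Then (11), (13) and Lemma 8(c) give $R_v=0$. Thus $K_v=0$ and $\kappa_{wv}=0$ for all $v\in\mathcal C$ and all $w$.

**Types outside $\mathcal C$.** These form an acyclic graph, and we treat children before parents. Let $v\notin\mathcal C$. By induction and the previous case, every descendant $u$ of $v$ has $K_u=0$ and $\kappa_{wu}=0$ for all $w$. Define

$$J_v=K_v^0[\Psi_v]+\sum_wa_{wv}\kappa_{wv}z_w^{(d)} .$$

Restrict to $v$ and its descendants. None of these is a parent of $v$, so $\ell_v=\mu_v$. The polynomial $K_v-K_v^0$ is divisible by $\alpha+\bar\beta$ and so contributes a total derivative. Thus (8) reads $\mu_v\int z_vJ_v\,dt=0$. Since $J_v$ does not involve $z_v$, it vanishes. Lemma 8(c) gives $K_v^0=0$ and $\kappa_{wv}=0$ for all $w$.

Suppose that $v$ has a parent $o$. Then $o\notin\mathcal C$. Add $o$ to the retained types, so that $\ell_o=\mu_o$ and $\ell_v=\mu_v+a_{vo}\mu_oz_o$. Now (8) reads

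$$\mu_o\int z_o\big(J_o+a_{vo}(z_vB_v+V_v)\big)\,dt=0 .$$

The bracket does not involve $z_o$, so it vanishes. The undifferentiated $z_v$ occurs in it only as the multiplier of $B_v$. Hence $B_v=0$. Lemma 9 now applies with $c_v=0$, and Lemma 8(c) gives $K_v=R_v=0$.

This completes the induction over types and the induction over $d$. Theorem 3(a) is proved.

### (v) Identifiability of the laws

*1 implies 2.* By part (a), the centered vectors $Z^\circ$ have the same cumulants of all orders. A random vector with an exponential moment is determined by its cumulants.

*2 implies 3.* The law of the typed family tree depends only on $A$. Given the tree, (6) expresses each difference $r_i-r_{\rm root}$ through $s$ and independent copies of the $Z^\circ$. So the traced cluster, seen from the recorded time of its root, has the same law in both models. By translation invariance of Lebesgue measure, these recorded root times form Poisson processes of rates $\mu_u$, independently marked by the traced clusters.

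*3 implies 1.* Forget the pointers. ∎

**Proof of Corollary 4.** Part (a) follows from statement 3. In (b), the generation time is distributed as a coordinate of $Z_{uu}$, and its mean is $s_{uu}$. In (c), subtract the known cumulants of $S_{uv}$ from those of $Z_{uv}$.

In (d), take a joint cumulant of $Z_{uv}$ that involves both the first coordinate and another one. By independence, it equals the cumulant of $S_{uv}$ of the same order. Subtraction then gives the cumulants of $\xi_u$ and $D_u$ of all orders at least two. In (e), the support conditions fix the locations of $\xi_u$ and $S_{uv}$, and then $s_{uv}$ gives $\mathbb ED_{uv}$. ∎

## C Detailed Proof of the Estimation Rate (Theorem 5)

### (i) Estimating $M$

Put $b=(\log T)^2$ and

$$f_b(r)=f(r)\,\mathbf 1\{r_1\in[0,1]\}\prod_j\mathbf 1\{r_j\in[-b,1+b]\}.$$

For configurations $Y^1,\dots,Y^m$, define

$$\Xi=\sum_{\{\pi_1,\dots,\pi_h\}}(-1)^{h-1}(h-1)!\sum f_b(r_1,\dots,r_m).$$

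The outer sum is over partitions of $\{1,\dots,m\}$, with blocks ordered by their least elements. In the inner sum, $(r_j)_{j\in\pi_l}$ ranges over distinct points of $Y^l$ with the types prescribed by $\mathbf u$.

Cut $[0,T]$ into windows of length $2b+1$ separated by gaps of length $2b$. Translate each window to $[-b,1+b]$, and split the windows into disjoint groups of $m$. Let $\hat M_{\mathbf u,f}$ be the average of $\Xi$ over the groups.

For the analysis, let $Y^{\rm short}$ be $Y$ without the clusters of diameter greater than $b$. By Proposition 2, the expected number of deleted points in $[0,T]$ is $O(Te^{-cb})$, which tends to zero. So we may replace $Y$ by $Y^{\rm short}$, whose windows are independent and identically distributed.

By the moment–cumulant formula, $\mathbb E\Xi$ is then the integral of $f_b$ against the $m$-th factorial cumulant measure. For a Poisson cluster process, that measure is the factorial moment measure of a cluster integrated over the roots (Daley and Vere-Jones, 2003, §6.3). Thus $\mathbb E\Xi$ is $M_{\mathbf u,f}$ with the long clusters omitted. By Cauchy–Schwarz, the bias is $O(e^{-c'b})$.

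The number of points in a window has $2m$-th moment $O(b^{2m})$. Hence $\mathrm{Var}\,\Xi=O(b^{2d+2m})$. The number of groups is of order $T/b$, so

$$|\hat M-M(\theta_d)|=O_P\big(T^{-1/2}(\log T)^C\big).\tag{14}$$

### (ii) The moments separate parameters

On $\Theta_G$, define $\mathbb E_\tau f$ by (6) and the moment–cumulant formula. It is a polynomial in $\theta$, locally bounded by a constant times $|\tau|^d$.

In the definition of $M_{\mathbf u,f}$, give each cluster point outside the selected tuple an extra factor $y_w$, where $w$ is its type. By the exponential moment of the cluster size, the resulting series is holomorphic for $\theta$ near any given point of $\Theta_G$ and $y$ in a polydisc of radius greater than one. This neighborhood does not depend on $(\mathbf u,f)$.

The derivatives of the series at $y=\mathbf 1$ are numbers $M$ for longer lists of types. Its value at $y=0$ is the quantity in Lemma 6. Parts (i)–(iv) of Appendix B use only those quantities and $s_{uu}>0$. They never use that the cumulants come from probability laws. Therefore the family of all $M_{\mathbf u,f}$ separates the points of $\bigsqcup_G\Theta_G$.

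### (iii) The moments separate directions

Suppose that there is no proportional pair, and that all $M_{\mathbf u,f}$ have derivative zero in a direction $\dot\theta$. By the same holomorphic continuation, so do all quantities in Lemma 6.

As in Appendix B(i), we first get $\dot\mu^*_u=\dot a^*_{uu}=0$. Differentiating (5) for the starred weights gives

$$\dot a^*_{vu}(\mu^*_u+a^*_{uu}n_u)+\dot a^*_{uv}(\mu^*_v+a^*_{vu}n_u)=0$$

for all small $n_u$. The same identity holds with $u$ and $v$ exchanged. If either edge is absent, its derivative is zero, and then so is the other. If both are present, a nonzero solution would make $u,v$ a proportional pair. Hence $\dot A^*=0$. Differentiating $z_u^*(\mathbf 1)=1/q_u$ gives $\dot q=0$, so $\dot\theta_0=0$.

The pole of order four in (2) now gives $2s_{uu}\dot s_{uu}=0$. If $\dot\theta_{j-1}=0$, the derivative of $I(\mathbf u,(\omega\cdot r)^j)$ is exactly the left side of (7) at order $j$, with $K$ and $\kappa$ representing $\dot\theta$. Appendix B(iii)–(iv) shows that $\dot\theta_j=0$. By induction, $\dot\theta=0$.

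### (iv) Finitely many moments suffice

On a compact subset of their common domain, the joint zero set of any family of holomorphic functions equals that of a finite subfamily (Chirka, 1989, §5.7). Apply this to the functions $M_{\mathbf u,f}(\theta)-M_{\mathbf u,f}(\tilde\theta)$ on $\mathcal K\times\mathcal K$. Apply it also to the directional derivatives, with $\theta\in\mathcal K$ and $|\dot\theta|=1$.

We obtain an $m_0$ for which $M$ is injective on $\mathcal K$ and has injective differential at every point of $\mathcal K$ without a proportional pair.

By the definition of $\hat\theta$,

$$|M(\hat\theta)-M(\theta_d)|\le2|\hat M-M(\theta_d)| .$$

Injectivity, compactness and (14) give consistency, including selection of the graph. When the differential at $\theta_d$ is injective, $|\theta-\theta_d|\le C|M(\theta)-M(\theta_d)|$ for $\theta$ near $\theta_d$. The rate then follows from (14). ∎
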